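# Weight-Independent Bounds on Invertibility for Noise-Free Nonlinear Instance Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance encoding releases a low-dimensional embedding in place of sensitive data. A recent work bounded the reconstruction error for encoders that add no noise, but its bound is zero unless the encoder ignores a fixed linear subspace of the input. We prove that nonlinear compression also protects the input. If the outputs are polynomials whose degrees sum to $D$, no attack recovers more than $16D$ of the $d$ units of variance of a standard Gaussian input. For any Gaussian-smoothed dataset, the embedding reveals at most the capacity of $D$ linear outputs plus $4D$ nats about the clean data. This is optimal within a factor of two at high signal-to-noise ratio. Both bounds are dimension-free and hold even if the adversary chooses the weights. No other continuous activation admits such a guarantee at arbitrary width and precision. For depth-$L$ ReLU encoders with $b$-bit weights and $m$ outputs, we show that the worst-case leakage has order $m^2Lb$.

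## 1 Introduction

A user who runs a machine learning model on a remote server must give that server something derived from private data. In *instance encoding* [3], the user computes an embedding $e=f(x)\in\mathbb R^m$ of the input $x\in\mathbb R^d$ and sends only $e$. Many proposed encoders are deterministic. Their privacy rests on the belief that $m\ll d$ numbers cannot determine the input.

Maeng et al. [15] bounded the mean-squared error (MSE) of every attack when noise is added to $e$. Hwang, Li and Maeng [8] tightened this bound and extended it to encoders without noise. Their noise-free bound, however, counts only directions that the encoder discards at *every* input. A nonlinear encoder discards different directions at different inputs, so the bound usually vanishes. It does so even for the single output $f(x)=\|x\|^2$.

Whether a nonlinear bottleneck protects its input thus remained open. Counting dimensions does not settle the question, because one real number can carry arbitrarily many bits. Limiting the Lipschitz constant does not help, because rescaling a noise-free embedding loses nothing. Moreover, a server that takes part in training can steer the weights toward an invertible encoder [17]. We would therefore like a guarantee that follows from the architecture alone.

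This paper determines when such a guarantee exists. Our contributions are as follows:

- We bound the leakage of a polynomial encoder by how much its Jacobian spectrum grows under a *complex* perturbation of the input (Theorem 2).
- We deduce our main result. On Gaussian data, a polynomial encoder of total degree $D$ is no more invertible than principal component analysis (PCA) with $16D$ components (Theorem 3 and Corollary 1). At fixed degree, recovering a constant fraction of an isotropic input requires $m=\Omega(d)$.
- We extend the guarantee to every smoothed dataset and every similarity metric (Theorem 4 and Corollary 2). It protects the clean data and needs no score model.
- We treat other activations by more elementary arguments. With unrestricted weights, one output can reveal the input (Proposition 1). With bounded-precision ReLU weights, the worst-case leakage is quadratic in $m$ (Theorem 5). For a given smooth encoder, such as a GELU network, we give a weight-dependent bound (Proposition 2).

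## 2 Background: Noise-Free Encoding

**Theoretical arguments for instance encoding.** Carlini et al. [3] showed that indistinguishability conflicts with utility, which leaves non-invertibility as a natural goal. The bounds of [8, 15] come from the van Trees inequality. Other work converts a mutual information bound into a reconstruction bound [2, 21]. We use that standard conversion. Our task is to bound the information when there is no output noise.

**Fibers of nonlinear maps.** An attacker who sees $e$ learns that $x$ lies in the *fiber* $f^{-1}(e)$. Gromov's waist inequality [6] says that every continuous map has one large fiber, but privacy needs the typical fiber to be large. This fails for general continuous maps [1], and a single continuous measurement can locate a vector with high probability [11, Remark 5]. Klartag [10] showed that a fiber of a *holomorphic* map is at least as large, in Gaussian measure, as a flat at the same distance from the origin. His proof uses a martingale on the fiber. Lemma 5 is a weighted version of the limiting case of his inequality, and we apply it to real encoders.

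**Images of polynomial maps.** Quantitative Sard theorems bound the volume of near-critical values. The explicit estimate in [13] carries a factor exponential in $d$, which here would cost order $d$ nats. Kane [9] obtained dimension-free bounds on Gaussian surface area by restricting a polynomial to random ellipses. Lemmas 3 and 4 use his device. Our main new ingredients are a dimension-free bound on the volume of the image (Lemma 6) and the recursion that proves Theorem 3.

## 3 Bounding the Encoder's Invertibility Through its Complex Spectrum

**Threat model.** The attacker knows the prior and the encoder, observes $e=f(x)$ exactly, and outputs $\hat x=\mathrm{Att}(e)$ with unlimited computation. It may also choose the encoder's weights before $x$ is drawn.

We call $x$ *smoothed* if
$$x=x_0+\sigma z,\qquad z\sim\mathcal N(0,I_d)\text{ independent of }x_0,\qquad V:=\mathbb E\|x_0-\mathbb Ex_0\|^2<\infty,$$
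with $\sigma>0$. The clean data $x_0$ is otherwise arbitrary. This is the model used for images in [8, 15], and it includes every nondegenerate Gaussian prior. Some such condition is necessary, since one generic linear output is injective on a finite dataset. No noise is added to $e$. Logarithms are natural.

### 3.1 Bound from Prior Work (Hwang et al. [8])

Let $J_f$ be the Jacobian of $f$, let $G=J_f^\top J_f$, and let $S$ be the Fisher information matrix of the prior.

**Theorem 1 (Bound from [8]).** *Let the columns of $U$ be an orthonormal basis of $\mathrm{null}(\mathbb E[G])$. Under the regularity conditions of [8], every attack satisfies*
$$\mathbb E\|\hat x-x\|^2\ge\operatorname{Tr}\big((U^\top SU)^{-1}\big).$$

**Limitations of Hwang et al. [8].** Their proof shows that $f(x+Uv)=f(x)$ for all $x$ and $v$. The bound is therefore positive only when $f$ factors through a lower-dimensional linear projection. Although $G(x)$ has rank at most $m$ at each input, its average can have rank $d$.

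### 3.2 Bound with the Complex Spectrum

**Assumption 1.** Each output $f_i$ is a real polynomial of degree at most $k_i\ge1$. We write $D=\sum_ik_i$ for the *total degree* and $B=\prod_ik_i$.

This covers quadratic measurements, bilinear pooling, and networks with polynomial activations [5]. A network with $L$ layers of squaring has $D=m2^L$ at any width.

A polynomial can be evaluated at any $w\in\mathbb C^d$. Define
$$\mathcal J(w)=\det\big(J_f(w)J_f(w)^*\big)^{1/2},\qquad \Lambda_s(w)=\mathbb E\log\mathcal J(w+s\xi),$$
where $\xi$ has independent $\mathcal N(0,I_d)$ real and imaginary parts. Thus $\mathcal J$ is the product of the Jacobian's singular values at a single input. All proofs are in Appendix A.

**Theorem 2 (Complex-spectrum bound).** *Under Assumption 1, let $x$ be smoothed and suppose $\mathcal J\not\equiv0$. For every $s>0$ and every random vector $a\in\mathbb R^d$ independent of $e$,*
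$$I(x_0;e)\le\Delta(s)+m\log\frac s\sigma+2\log B+\frac{\mathbb E\|x-a\|^2}{2s^2},$$
*where*
$$\Delta(s):=\mathbb E\big[\Lambda_s(x)-\log\mathcal J(x)\big]\le(D-m)\operatorname{arsinh}(s/\sigma).$$

The terms $\Delta(s)$ and $\log B$ are the price of nonlinearity. Both vanish for linear encoders.

To see why complex inputs appear, view the leakage as the log-ratio of two volumes. One is the volume over which $e$ ranges, and the other is the volume over which it ranges when $x_0$ is fixed. The second is at least about $\sigma^m\mathcal J/B$. The first is harder to control, because the embeddings may fill a thin curved set whose covariance says little about its volume. If all fibers were large, there would be room for only a limited volume of them. Real fibers can be tiny, but complex fibers cannot, so we count those.

### 3.3 Bound in the Case of Arbitrary Weights

Taking $a$ constant in Theorem 2 leaves a dependence on $d$. We remove it by feeding the theorem back into itself: small leakage yields a better choice of $a$, which in turn yields smaller leakage.

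**Theorem 3 (Dimension-free bound).** *Under Assumption 1, let $x\sim\mathcal N(0,I_d)$. There is a jointly distributed $x'\sim\mathcal N(0,I_d)$ that is independent of $e=f(x)$ and satisfies*
$$\mathbb E\|x-x'\|^2\le16D.$$

We call such an $x'$ a *decoy*. The attacker knows nothing about it, yet it is close to the true input. An unrelated sample would be at expected squared distance $2d$. For a linear encoder of rank $m$, the best decoy is at $2m$.

**Corollary 1 (Noise-free MSE bound).** *Under Assumption 1, let the prior be any mixture of Gaussians $\mathcal N(\mu_\theta,\Sigma_\theta)$, with eigenvalues $\lambda_1(\Sigma_\theta)\ge\dots\ge\lambda_d(\Sigma_\theta)$. Every attack satisfies*
$$\mathbb E\|\hat x-x\|^2\ge\mathbb E_\theta\sum_{i>16D}\lambda_i(\Sigma_\theta).$$
*In particular, $\mathbb E\|\hat x-x\|^2/d\ge\sigma^2(1-16D/d)$ for every smoothed prior.*

For a single Gaussian, the right-hand side is the error of PCA with $16D$ components. It equals the smallest value that Theorem 1 gives when $\mathbb E[G]$ has rank $16D$. Total degree thus plays the role for nonlinear encoders that rank plays for linear ones.

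## 4 Extending to Clean Data and Arbitrary Metrics

An MSE bound of order $\sigma^2$ could mean only that the attacker fails to recover the smoothing noise. The next result protects $x_0$ itself.

**Theorem 4 (Information bound).** *Under Assumption 1, every smoothed prior satisfies*
$$I(x_0;e)\le\bar I:=\frac D2\log\Big(1+\frac V{D\sigma^2}\Big)+4D.$$

The first term is the capacity of $D$ parallel Gaussian channels with total power $V$ and noise variance $\sigma^2$. Smoothing alone gives that term with $d$ in place of $D$. The improvement from $d$ to $D$ is due to the bottleneck.

**Corollary 2 (Other metrics).** *Under Assumption 1, every attack satisfies the following.*

*(a) Let $x$ be smoothed, let $\ell$ be any measurable loss, and suppose $\Pr[\ell(v,x_0)\le\varepsilon]\le p_0$ for every fixed guess $v$, where $0<p_0<1$. Then*
$$\Pr[\ell(\hat x,x_0)\le\varepsilon]\le\frac{\bar I+\log2}{\log(1/p_0)}.$$

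*(b) Let $x\sim\mathcal N(\mu,\Sigma)$, and let $\Psi$ be a feature map with Lipschitz constant $L_\Psi$. Then*
$$\big(\mathbb E\|\Psi(\hat x)-\Psi(x)\|^2\big)^{1/2}\ge\inf_v\big(\mathbb E\|\Psi(v)-\Psi(x)\|^2\big)^{1/2}-4L_\Psi\sqrt{D\lambda_1(\Sigma)}.$$

Both parts compare the attack with the best guess made without the embedding. This is the comparison behind the ratio-to-ceiling metric of [8].

## 5 Extending to Other Activations

### 5.1 Unrestricted Weights

The polynomial assumption cannot be dropped. The following observation combines universal approximation [14] with the cell-labeling idea of [11, Remark 5].

**Proposition 1.** *Fix a continuous non-polynomial activation, a prior with finite second moment, and $\varepsilon>0$. Some network with one hidden layer and one output admits an attack with $\mathbb E\|\hat x-x\|^2\le\varepsilon$.*

Together with Corollary 1, this shows that a continuous activation gives a guarantee independent of width and weights exactly when it is a polynomial.

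### 5.2 ReLU Encoders with Bounded Precision

An *$(L,n,b)$-encoder* consists of $L$ affine maps with ReLU between consecutive maps. Every layer, including the input and output, has dimension at most $n$. All weights and biases are multiples of $2^{-b}$ of magnitude at most $2^b$, for an integer $b\ge1$.

**Theorem 5 (ReLU bound).** *Let $\kappa=L(b+\log n)$. There are absolute constants $C,c>0$ such that the following hold.*

*(a) Every $(L,n,b)$-encoder and smoothed prior satisfy*
$$I(x_0;e)\le Cm^2\kappa+\tfrac m2\log(1+V/\sigma^2).$$
*For $x\sim\mathcal N(0,I_d)$, every attack has $\mathbb E\|\hat x-x\|^2\ge d-Cm^2\kappa$. If $J_f$ has rank $m$ almost everywhere, both statements hold with $m$ in place of $m^2$.*

*(b) Let $2\le m\le d$, $L\ge3$, $2^b\ge64d$, and $x\sim\mathcal N(0,I_d)$. Some $(L,2d,b)$-encoder admits an attack with*
$$\mathbb E\|\hat x-x\|^2\le d-c\min(d,m^2Lb).$$

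In the setting of (b) we have $\kappa\le2Lb$, so the two parts match. A ReLU bottleneck is therefore safe against adversarial weights only when $m\ll\sqrt{d/(Lb)}$. The quadratic term requires a rank-deficient Jacobian. The embedding then lies in a proper affine subspace, and the identity of that subspace can carry order $m^2$ matrix entries. Low rank at each input can thus increase leakage, whereas low rank of $\mathbb E[G]$ limits it.

### 5.3 Smooth Encoders with Given Weights

The encoders evaluated in [8] use GELU and average pooling, so their Jacobians are bounded and Lipschitz.

**Proposition 2.** *Suppose $J_f$ is bounded, is $\beta$-Lipschitz in operator norm, and has rank $m$ almost everywhere. Let $\tau(x)$ be its $m$-th singular value. Every smoothed prior satisfies*
$$I(x_0;e)\le\mathbb E\log\frac{\det(\operatorname{Cov}e)^{1/2}}{\sigma^m\mathcal J(x)}+m\,\mathbb E\log\Big(1+\frac{\beta\sigma}{\tau(x)}\Big)+m\log(5d^3).$$

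The bound is $O(m\log d)$ when $\beta$, $\sigma^{\pm1}$, $1/\tau$ and $\|\operatorname{Cov}e\|$ are polynomially bounded in $d$. It needs no null space in $\mathbb E[G]$. Corollary 2(a) holds with this bound, or that of Theorem 5(a), in place of $\bar I$.

## 6 Practical Considerations

**Post-processing.** The bounds survive any function applied to $e$, including normalization, softmax and rounding. They also cover rational encoders, by counting numerators and denominators as separate outputs.

**Arithmetic.** As in [8], the encoder is evaluated over the reals. Rounding errors inside the network are not modeled. For coarsely quantized embeddings, counting the released bits may give a smaller bound than ours.

**Repeated encoding.** If several fixed polynomial encoders are applied to the same input, their total degrees add. We do not treat an attacker who chooses a new encoder after seeing an embedding of that input.

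## 7 Evaluation

We evaluate the polynomial bounds analytically, through three questions.

**Do they improve on the prior bound?** Take $d=3072$ and $\sigma=0.1$, the CIFAR-10 setting of [8], and any 16 quadratic outputs. Corollary 1 gives a per-coordinate MSE of at least $\frac56\sigma^2$. If one output has a nonsingular Hessian $A$, then $\mathbb E[G]\succeq\sigma^2A^2\succ0$, and Theorem 1 gives zero.

**Is the dependence on $m$ optimal?** Yes. Releasing $m$ coordinates of a standard Gaussian leaves error $d-m$. At any fixed degree, the largest recoverable variance is therefore $\Theta(m)$ for $m\le d$.

**Must the bounds grow with the degree?** For general smoothed priors they must, and Theorem 4 is within a factor of two of optimal at high signal-to-noise ratio. The construction follows Kupka's counterexample to Sard's theorem [12].

**Proposition 3.** *Fix $k_1,\dots,k_m$ and $0<\varepsilon<1$. For all sufficiently small $\sigma$, there are a smoothed prior and an encoder satisfying Assumption 1 such that*
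$$I(x_0;e)\ge(1-\varepsilon)\frac D4\log\Big(1+\frac V{D\sigma^2}\Big),$$
*and $V/\sigma^2\to\infty$ as $\sigma\to0$.*

For the Gaussian prior in Theorem 3, we do not claim that the dependence on the individual degrees is optimal.

## 8 Conclusion

A noise-free polynomial encoder leaks at most a constant multiple of what a linear encoder of the same total degree can leak about a Gaussian input, whatever its weights. A similar bound holds for every smoothed dataset and yields guarantees under any metric. Other activations require a restriction on the network, and for bounded-precision ReLU encoders we found the exact order of the leakage. Adaptive encoders and the optimal constants remain open.

## A Appendix

### A.1 Standard Results

**Lemma 1 (Bézout inequality [7]).** *The common zero set in $\mathbb C^N$ of polynomials of degrees at most $k_1,\dots,k_r\ge1$ has at most $\prod_ik_i$ irreducible components. In particular, it has at most that many isolated points.*

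**Lemma 2 (Talagrand's inequality [19]).** *For $\gamma=\mathcal N(0,I_d)$ and any probability measure $\nu$, the quadratic Wasserstein distance satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.*

Let $z\sim\gamma$ and let $y$ be any observation. A decoy is a vector $z'\sim\gamma$ independent of $y$, and its cost is $\mathbb E\|z-z'\|^2$. The least cost is $\mathbb E\,W_2^2(\mathrm{Law}(z\mid y),\gamma)$, which is at most $2I(z;y)$ by Lemma 2. Optimal couplings can be selected measurably [20, Corollary 5.22], so an optimal decoy can be generated from $(z,y)$ and fresh randomness. Every decoy satisfies
$$\mathbb E\|\mathbb E[z\mid y]\|^2=\mathbb E\|\mathbb E[z-z'\mid y]\|^2\le\mathbb E\|z-z'\|^2.\tag{1}$$

### A.2 Proof of Theorem 2

The first lemma is a Crofton-type bound on the Gaussian area of real fibers.

**Lemma 3.** *Let $g:\mathbb R^N\to\mathbb R^m$ be polynomial with $\deg g_i\le k_i$. Let $u\sim\mathcal N(a,s^2I_N)$, and let $\eta$ be a probability density on $\mathbb R^m$. Then*
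$$\mathbb E\Big[\det\big(J_g(u)J_g(u)^\top\big)^{1/2}\,\eta(g(u))\Big]\le B(2\pi s^2)^{-m/2}.$$

*Proof.* Let $H$ be an $N\times(m+1)$ standard Gaussian matrix, and put $\varphi(\theta)=g(a+sH\theta)$ on the unit sphere $\mathbb S^m$. A regular solution of $\varphi(\theta)=y$ is an isolated complex solution of these $m$ equations together with $\sum_j\theta_j^2=1$. By Lemma 1 there are at most $2B$ of them. The area formula gives
$$\int_{\mathbb S^m}\eta(\varphi)\,|\det d\varphi|\le2B.$$

For fixed $\theta$, the vector $H\theta$ is standard Gaussian and independent of the restriction of $H$ to $\theta^\perp$. Given $H\theta$, the differential $d\varphi$ therefore has the law of $s(J_gJ_g^\top)^{1/2}H_m$, where $H_m$ is an $m\times m$ standard Gaussian matrix. The expected integral thus equals the left-hand side of the lemma multiplied by
$$s^m\,|\mathbb S^m|\;\mathbb E|\det H_m|=s^m\cdot\frac{2\pi^{(m+1)/2}}{\Gamma(\frac{m+1}2)}\cdot\frac{2^{m/2}\,\Gamma(\frac{m+1}2)}{\sqrt\pi}=2(2\pi s^2)^{m/2}.\qquad\square$$

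For the rest of this subsection, assume $\mathcal J\not\equiv0$. By the Cauchy–Binet formula, $\mathcal J=\|\omega\|$, where $\omega$ is the vector of $m\times m$ minors of $J_f$. Its entries are polynomials of degree at most $D-m$. Hence $\log\mathcal J$ is plurisubharmonic, and it is integrable against every nondegenerate Gaussian on $\mathbb R^d$ or $\mathbb C^d$. It follows that $\Lambda_s$ is finite and continuous, and that $\Lambda_s\ge\log\mathcal J$.

**Lemma 4.** *For every smoothed $x$, $\Delta(s)\le(D-m)\operatorname{arsinh}(s/\sigma)$.*

*Proof.* Condition on $x_0$. For independent $z_1,z_2\sim\gamma$, put
$$w(\theta)=x_0+\sigma z_1\cos\theta+\sigma z_2\sin\theta,\qquad\theta\in\mathbb C.$$
Then $\omega(w(\theta))=\exp(-i(D-m)\theta)\,R(\exp(i\theta))$ for a vector-valued polynomial $R$. The circular means of the subharmonic function $\log\|R\|$ are nondecreasing in the radius. So, for $h\ge0$,
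$$\int_0^{2\pi}\log\mathcal J(w(\theta+ih))\frac{d\theta}{2\pi}\le(D-m)h+\int_0^{2\pi}\log\mathcal J(w(\theta))\frac{d\theta}{2\pi}.$$
For each real $\theta$, the vector $w(\theta+ih)$ has the law of $x_0+\sigma z_1\cosh h+i\sigma z_2\sinh h$. When $\sigma\sinh h=s$, this is the law of $x_0+\sigma z+s\xi$. Taking expectations proves the lemma. $\square$

Next we show that complex fibers are large. For $a\in\mathbb C^d$ and a regular value $y\in\mathbb C^m$ of $f:\mathbb C^d\to\mathbb C^m$, define
$$\Phi_t(v)=(2\pi t)^{-(d-m)}\exp\Big(-\frac{\|v\|^2}{2t}\Big),\qquad q_a(y)=\int_{f^{-1}(y)}\frac{\Phi_{s^2}(v-a)}{\mathcal J(v)}\,d\mathrm{vol}(v).$$

**Lemma 5.** *If $y$ is a regular value and $f(w)=y$, then*
$$q_a(y)\ge\exp\Big(-\frac{\|w-a\|^2}{2s^2}-\Lambda_s(w)\Big).$$

*Proof.* If $d=m$, the integral is a sum, and its term $v=w$ suffices because $\Lambda_s\ge\log\mathcal J$. Assume $d>m$, and put $t=s^2$.

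The fiber $F=f^{-1}(y)$ is a closed complex submanifold. It is therefore a minimal submanifold of $\mathbb R^{2d}$, of real dimension $2(d-m)$. Let $P$ be the orthogonal projector onto its tangent space, and let $W$ be standard Brownian motion in $\mathbb R^{2d}$. By minimality, Brownian motion on $F$ started at $w$ solves the Itô equation
$$d\zeta_r=P(\zeta_r)\,dW_r.$$
It does not explode, because $F$ is closed and $P$ is bounded. It is a martingale, so $\mathbb E\zeta_t=w$. Let $K$ be the continuous density of $\zeta_t$ with respect to volume on $F$.

*Step 1: $K(v)\le\Phi_t(v-w)$.* This is the Cheng–Li–Yau bound [4], and we include the short argument. Differentiation gives
$$\partial_r\Phi_r(u)-\tfrac12\operatorname{Tr}\big(P\nabla^2\Phi_r(u)\big)=\frac{\|(I-P)u\|^2}{2r^2}\,\Phi_r(u)\ge0.$$
Thus, for $v\in F$ and $\delta>0$, the process $\Phi_{t+\delta-r}(\zeta_r-v)$ is a nonnegative supermartingale on $[0,t]$. Hence
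$$\int_FK(v')\,\Phi_\delta(v'-v)\,d\mathrm{vol}(v')\le\Phi_{t+\delta}(w-v).$$
As $\delta\to0$, the lower limit of the left-hand side is at least $K(v)$.

*Step 2: the Jacobian grows no faster along $F$ than in $\mathbb C^d$.* Let $u_\delta=\frac12\log(\delta+\mathcal J^2)$. This function is smooth, plurisubharmonic and bounded below, and its derivatives grow at most polynomially. Put $U(r,v)=\mathbb E\,u_\delta(v+W_{t-r})$, which is also plurisubharmonic in $v$. By Itô's formula, $U(r,\zeta_r)$ has drift
$$-\tfrac12\operatorname{Tr}\big((I-P)\nabla^2U\big).$$
The range of $I-P$ is a complex subspace, and the Hessian of a plurisubharmonic function has nonnegative trace on every complex line. So the drift is nonpositive. Since $U$ is bounded below, $U(r,\zeta_r)$ is a supermartingale, and
$$\mathbb E\,u_\delta(\zeta_t)\le\mathbb E\,u_\delta(w+s\xi).$$

*Step 3.* By Step 1 and $\log\mathcal J\le u_\delta$,
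$$q_a(y)\ge\mathbb E\exp\Big(\frac{\|\zeta_t-w\|^2-\|\zeta_t-a\|^2}{2t}-u_\delta(\zeta_t)\Big).$$
The difference of squares is affine in $\zeta_t$, so its mean is $-\|w-a\|^2$. Apply Jensen's inequality and Step 2. Finally, $\mathbb E\,u_\delta(w+s\xi)\downarrow\Lambda_s(w)$ as $\delta\downarrow0$. $\square$

We now return to real embeddings. For $y\in\mathbb C^m$, define
$$\rho_a(y)=\sup\Big\{\exp\Big(-\frac{\|w-a\|^2}{2s^2}-\Lambda_s(w)\Big):\ w\in\mathbb C^d,\ f(w)=y,\ \mathcal J(w)>0\Big\},$$
with $\sup\emptyset=0$. The map $f$ is open at regular points and $\Lambda_s$ is continuous, so $\rho_a(y)$ is lower semicontinuous in $(a,y)$.

**Lemma 6 (Volume of the image).** *For every $a$ and every $s>0$,*
$$\int_{\mathbb R^m}\rho_a(y)\,dy\le B(2\pi s^2)^{m/2}.$$

*Proof.* Consider the real polynomial map $g=\operatorname{Im}f:\mathbb R^{2d}\to\mathbb R^m$. With $M=J_fJ_f^*$, we have $J_gJ_g^\top=(M+\overline M)/2$. Concavity of $\log\det$ gives $\det(J_gJ_g^\top)\ge\det M=\mathcal J^2$. So Lemma 3 yields, for any probability density $\eta$ on $\mathbb R^m$,
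$$\mathbb E\big[\mathcal J(a+s\xi)\,\eta(\operatorname{Im}f(a+s\xi))\big]\le B(2\pi s^2)^{-m/2}.$$
As a map $\mathbb R^{2d}\to\mathbb R^{2m}$, $f$ has coarea factor $\mathcal J^2$. By Sard's theorem and the coarea formula, the left-hand side equals
$$(2\pi s^2)^{-m}\int_{\mathbb C^m}\eta(\operatorname{Im}y)\,q_a(y)\,dy.$$
Lemma 5 gives $q_a\ge\rho_a$ almost everywhere on $\mathbb C^m$. Take $\eta$ to be the density of $\delta u$, where $u\sim\mathcal N(0,I_m)$. Then
$$\mathbb E\int_{\mathbb R^m}\rho_a(y+i\delta u)\,dy\le B(2\pi s^2)^{m/2}.$$
Let $\delta\to0$, using lower semicontinuity and Fatou's lemma. $\square$

*Proof of Theorem 2.* Since $\mathcal J>0$ almost everywhere on $\mathbb R^d$, the embedding has a conditional density $p(\cdot\mid x_0)$ and a marginal density $p$. Lemma 3, applied given $x_0$ with $\eta=p(\cdot\mid x_0)$, gives
$$\mathbb E\big[\mathcal J(x)\,p(e\mid x_0)\big]\le B(2\pi\sigma^2)^{-m/2}.$$
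Lemma 6 and the independence of $a$ and $e$ give
$$\mathbb E\big[\rho_a(e)/p(e)\big]\le B(2\pi s^2)^{m/2}.$$
Taking $w=x$ in the definition of $\rho_a(e)$ shows that, almost surely,
$$\log\frac{p(e\mid x_0)}{p(e)}\le\log\big(\mathcal J(x)p(e\mid x_0)\big)+\log\frac{\rho_a(e)}{p(e)}+\frac{\|x-a\|^2}{2s^2}+\big(\Lambda_s(x)-\log\mathcal J(x)\big).$$
Take expectations, and apply Jensen's inequality to the first two terms on the right. The bound on $\Delta(s)$ is Lemma 4. $\square$

### A.3 Proofs of Theorems 3 and 4

We first remove the condition $\mathcal J\not\equiv0$.

**Lemma 7.** *Under Assumption 1, for smoothed $x$, any $s>0$, and any random $a\in\mathbb R^d$ independent of $e$,*
$$I(x_0;e)\le D\big(\operatorname{arsinh}(s/\sigma)+\log3\big)+\frac{\mathbb E\|x-a\|^2}{2s^2}.$$

*Proof.* Let $r$ be the maximal rank of $J_f$ on $\mathbb C^d$. If $r=0$, then $f$ is constant. Otherwise, choose $r$ outputs $\tilde f$ whose Jacobian has rank $r$ somewhere, and put $\tilde e=\tilde f(x)$.

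The critical values of $\tilde f:\mathbb C^d\to\mathbb C^r$ lie in a proper algebraic subset, which meets $\mathbb R^r$ in a null set. Since $\tilde e$ has a density, it is almost surely a regular value. Its complex fiber is then smooth and, by Lemma 1, has at most $B$ connected components. On this fiber $J_f$ and $J_{\tilde f}$ both have rank $r$, so they have the same kernel. Hence $f$ is constant on each component.

Given $\tilde e$, the embedding therefore takes at most $B$ values, and $I(x_0;e)\le I(x_0;\tilde e)+\log B$. Apply Theorem 2 to $\tilde f$. To conclude, use $\log u\le\operatorname{arsinh}u$, and note that $k^3\le3^k$ for positive integers gives $3\log B\le D\log3$. $\square$

*Proof of Theorem 3.* Let $T(f)$ be the least cost of a decoy for $x\sim\gamma$ given $f(x)$. Let $T_*$ be the supremum of $T(f)$ over all encoders on $\mathbb R^d$ with the given degree bounds. An independent sample shows that $T_*\le2d<\infty$.

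Fix $f$. Write $x=\alpha z_1+\sigma z_2$, with independent $z_1,z_2\sim\gamma$, $\sigma=1/5$ and $\alpha^2=24/25$. Apply Lemma 7 with $x_0=\alpha z_1$, $s=4$, and $a$ an optimal decoy for $x$. Since $\operatorname{arsinh}20+\log3<4.8$,
$$I(z_1;e)\le4.8D+T_*/32.\tag{2}$$

We now build another decoy in two parts.

- By Lemma 2, there is $z_1'\sim\gamma$, independent of $e$, with $\mathbb E\|z_1-z_1'\|^2\le2I(z_1;e)$. Generate it from $(z_1,e)$ and fresh randomness.
- Given $z_1$, the embedding is a polynomial in $z_2$ with the same degree bounds. So there is $z_2'\sim\gamma$, independent of $(z_1,e)$, with $\mathbb E\|z_2-z_2'\|^2\le T_*$. Generate it with separate randomness.

Then $z_2'$ is independent of $(z_1',e)$. Hence $\alpha z_1'+\sigma z_2'$ is standard Gaussian and independent of $e$. The triangle inequality in $L^2$ and (2) give
$$\sqrt{T(f)}\le\alpha\sqrt{2(4.8D+T_*/32)}+\sigma\sqrt{T_*}.$$
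Take the supremum over $f$. Since $2\alpha^2/(1-\sigma)^2=3$, we obtain $T_*\le14.4D+3T_*/32$. Therefore $T_*\le16D$. $\square$

*Proof of Theorem 4.* Apply Theorem 3, given $x_0$, to the map $z\mapsto f(x_0+\sigma z)$. This yields $z'\sim\gamma$, independent of $(x_0,e)$, with $\mathbb E\|z-z'\|^2\le16D$. The vector $a=\mathbb Ex_0+\sigma z'$ is independent of $e$. Each of $z$ and $z'$ is independent of $x_0$, so the cross term vanishes and
$$\mathbb E\|x-a\|^2\le V+16D\sigma^2.$$
Use Lemma 7 with $s^2=V/D+16\sigma^2$, together with $\operatorname{arsinh}u\le\log(2\sqrt{1+u^2})$. We get
$$I(x_0;e)\le\frac D2\log\Big(17+\frac V{D\sigma^2}\Big)+D\Big(\log6+\frac12\Big).$$
The theorem follows because $\frac12\log17+\log6+\frac12<4$. $\square$

### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* Reveal $\theta$ to the attacker, condition on it, and write $x=\mu+\Sigma^{1/2}z$. The embedding is a polynomial in $z$ with the same degree bounds. The matrix $M=\operatorname{Cov}(\mathbb E[z\mid e])$ satisfies $0\preceq M\preceq I$. Theorem 3 and (1) give $\operatorname{Tr}M\le16D$.

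The minimum error is $\operatorname{Tr}(\Sigma(I-M))$. In an eigenbasis of $\Sigma$, this is $\sum_i\lambda_i(1-M_{ii})$, where $M_{ii}\in[0,1]$ and $\sum_iM_{ii}\le16D$. It is therefore at least $\sum_{i>16D}\lambda_i$. For smoothed data, take $\theta=x_0$. $\square$

*Proof of Corollary 2.* (a) This is Fano's argument. Let $p_1$ be the attack's success probability. Under the product of the laws of $\hat x$ and $x_0$, success has probability at most $p_0$. Data processing gives $p_1\log(1/p_0)-\log2\le I(x_0;e)\le\bar I$.

(b) Theorem 3, applied after writing $x=\mu+\Sigma^{1/2}z$, gives $x'\sim\mathcal N(\mu,\Sigma)$ independent of $\hat x$, with $\mathbb E\|x-x'\|^2\le16D\lambda_1$. By independence, $\mathbb E\|\Psi(\hat x)-\Psi(x')\|^2\ge\inf_v\mathbb E\|\Psi(v)-\Psi(x)\|^2$. Apply the triangle inequality in $L^2$. $\square$

### A.5 Proof of Theorem 5

*Part (a).* Put $Q=((n+1)2^b)^L$. The encoder is $Q$-Lipschitz. The *pattern* of an input is the set of neurons with positive pre-activation. On the inputs with a given pattern, $f(x)=Mx+v$, where all entries of $M$ and $v$ are multiples of $2^{-bL}$ of magnitude at most $Q$.

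Let $r=\operatorname{rank}M$. By a fixed rule, choose a set $R$ of $r$ rows and a set $A$ of $r$ columns with $\det M_{RA}\ne0$. Then $|\det M_{RA}|\ge2^{-bLr}$. Give the attacker the hint
$$h=(R,A,M_{\cdot A},v).$$
It takes $N_h\le\exp(O(m^2\kappa))$ values. Since $e$ lies in $v+\operatorname{range}(M_{\cdot A})$, it is determined by $(h,e_R)$. If $J_f$ has rank $m$ almost everywhere, then $e_R=e$ almost surely. In that case we use only $h=A$, so that $N_h\le d^m$.

We next bound the density of $(h,e_R)$ given $x_0$. Fix a value of $h$ and the coordinates of $x$ outside $A$. In $r$ dimensions, $n$ affine functions have at most $\sum_{j\le r}\binom nj\le(n+1)^r$ positivity patterns. Applying this layer by layer, as in [18], the slice meets at most $(n+1)^{rL}$ patterns. On each pattern with hint $h$, the map $x_A\mapsto e_R$ is affine with determinant at least $2^{-bLr}$ in magnitude. The density of $x_A$ is at most $\sigma^{-r}$. Hence
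$$p(h,e_R\mid x_0)\le(Q/\sigma)^r.$$

Compare this with a reference law $q$ under which $h$ is uniform and $e_R\sim\mathcal N(f(\mathbb Ex)_R,\,tI_r)$, where $t=Q^2(V+d\sigma^2)$. Since $\mathbb E\|e-f(\mathbb Ex)\|^2\le t$,
$$I(x_0;e)\le\mathbb E\log\frac{p(h,e_R\mid x_0)}{q(h,e_R)}\le\log N_h+m\log\Big(Q^2\sqrt{2\pi(d+V/\sigma^2)}\Big)+\frac12.$$
This proves the information bounds.

For $x\sim\gamma$, take $x_0\sim\mathcal N(0,I_d/2)$ and $\sigma^2=1/2$, so that $V/\sigma^2=d\le n$. By symmetry, $\mathbb E[x\mid e]=2\mathbb E[x_0\mid e]$. Lemma 2 and (1) then give $\mathbb E\|\mathbb E[x\mid e]\|^2\le4I(x_0;e)$, which proves the MSE bounds.

*Part (b).* We use linear independence over the rationals, as in real interference alignment [16]. Let $k=\lfloor m/2\rfloor$ and $N=\min(d-k,\,k^2b(L-2))$. Label $N$ coordinates other than $x_1,\dots,x_k$ by distinct triples $(i,j,l)$, with $1\le i,j\le k$ and $1\le l\le b(L-2)$. The first hidden layer provides
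$$t_j=\mathrm{ReLU}(\tfrac12+2^{-b}x_j),\qquad u_{ijl}=\mathrm{ReLU}(2^bx_{ijl})-\mathrm{ReLU}(2^bx_{ijl}-1).$$
The second copies each $t_j$ and computes $\mathrm{ReLU}(t_j+u_{ijl}-1)$. The remaining $L-2$ affine maps scale these nonnegative values by powers of two in $[2^{-b},1]$, and the last one also sums them. The outputs are $t_1,\dots,t_k$ and
$$y_i=\sum_{j,l}2^{-l}\,\mathrm{ReLU}(t_j+u_{ijl}-1),\qquad i\le k,$$
padded with a zero if $m$ is odd. Every layer has dimension at most $2d$.

Except with probability at most $d2^{-b}\le1/64$, every $t_j$ lies in $(0,1)$ and every $u_{ijl}$ equals $\mathbf 1[x_{ijl}>0]$. On this event,
$$y_i=\sum_j\Big(\sum_l2^{-l}u_{ijl}\Big)t_j,$$
and the $t_j$ are almost surely linearly independent over $\mathbb Q$. So $e$ determines the rational coefficients, and hence the signs of all $N$ labeled coordinates.

Let $\hat s$ hold the decoded signs, with arbitrary signs if decoding fails and zeros at unlabeled coordinates. By Cauchy–Schwarz on the failure event,
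$$\mathbb E\langle\hat s,x\rangle\ge N\big(\sqrt{2/\pi}-2\sqrt{1/64}\big)\ge N/2.$$
The attack $\hat x=\hat s/2$ therefore has error at most $d-N/4$. Finally, $N\ge\min(d,m^2Lb)/27$. $\square$

### A.6 Proofs of the Propositions

*Proof of Proposition 1.* Choose $R>0$ with $4\,\mathbb E[\|x\|^2\mathbf 1_{\|x\|>R}]\le\varepsilon/3$. In the ball of radius $R$, choose finitely many disjoint compact sets $K_j$, each of squared diameter at most $\varepsilon/3$, that miss at most $\varepsilon/(12R^2)$ of the ball's probability. Some continuous function equals $j$ on $K_j$ for every $j$.

By [14], networks with one hidden layer and a continuous non-polynomial activation are uniformly dense in the continuous functions on a compact set. Take one within $1/3$ of this function on the ball. The attack rounds $e$ to an integer $j$ and returns a point of $K_j$, or zero if there is no such set. The sets $K_j$, the rest of the ball, and its exterior each contribute at most $\varepsilon/3$ to the error. $\square$

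*Proof of Proposition 2.* Let $M=J_f(x)$, and let $A=A(x)$ be a set of $m$ columns maximizing $|\det M_A|$. By Cauchy–Binet, $\mathcal J\le d^{m/2}|\det M_A|$. By Cramer's rule, the entries of $M_A^{-1}M$ have magnitude at most one, so the least singular value of $M_A$ is at least $\tau/d$.

Put $r(x)=\min(\sigma,\tau(x)/(\beta d))$. Suppose $x'\ne x$ differs from $x$ only in the coordinates $A(x)$, and $f(x')=f(x)$. Taylor's theorem gives $(\tau/d)\|x'-x\|\le\frac\beta2\|x'-x\|^2$, so $\|x'-x\|\ge2r(x)$.

Fix $x_0$, a set $A$, and the coordinates outside $A$. Let $\phi$ be the Gaussian density of $x_A$. In this slice, consider the regular preimages of a value $y$ that have $A(x)=A$. The open balls of radius $r(x)$ around them are disjoint. By symmetry and $r\le\sigma$, each has probability at least $\exp(-1/2)\,\phi(x_A)$ times its volume, and its volume is at least $(2r/\sqrt m)^m$. Thus the sum of $\phi(x_A)r(x)^m$ over these preimages is at most $d^{m/2}$.

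Apply the area formula on each slice and sum over the at most $d^m$ sets $A$. For every probability density $\eta$, we obtain
$$\mathbb E\big[\mathcal J(x)\,r(x)^m\,\eta(e)\mid x_0\big]\le d^{2m}.$$
Take $\eta=p(\cdot\mid x_0)$. By Jensen's inequality, the differential entropy satisfies
$$h(e\mid x_0)\ge\mathbb E\log\big(\mathcal J r^m\big)-2m\log d.$$
Combine this with $h(e)\le\frac12\log\det(\operatorname{Cov}e)+m\log5$ and $1/r\le(d/\sigma)(1+\beta\sigma/\tau)$. $\square$

*Proof of Proposition 3.* Let $j_i=\lceil k_i/2\rceil$, and let $p_i(u)$ be $\int_0^u(v(1-v))^{j_i-1}dv$, normalized so that $p_i(1)=1$. Its degree is $2j_i-1\le k_i$. For $v\in\{0,1\}$ and $|u|\le1$, we have $|p_i(v+u)-v|\le C_i|u|^{j_i}$.

Let $x_0$ be uniform on $\{0,1\}^d$, with the coordinates divided into $m$ blocks of sizes $r_i=\lfloor(1-\varepsilon/2)\,j_i\log_2(1/\sigma)\rfloor$. Define
$$f_i(x)=\sum_{l=1}^{r_i}2^{l-1}p_i(x_{i,l}).$$
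As $\sigma\to0$, we have $\|z\|_\infty\le\log(1/\sigma)$ with probability tending to one. On that event,
$$|f_i(x)-f_i(x_0)|\le C_i2^{r_i}\big(\sigma\log(1/\sigma)\big)^{j_i}\to0.$$
Rounding $e$ then recovers the integers $f_i(x_0)$, whose binary digits are the coordinates of $x_0$. By Fano's inequality and $\sum_ij_i\ge D/2$,
$$I(x_0;e)\ge(1-o(1))\,d\log2\ge\Big(1-\frac\varepsilon2-o(1)\Big)\frac D2\log\frac1\sigma.$$
Since $V=d/4=\Theta(\log(1/\sigma))$, we have $\log(1+V/(D\sigma^2))=(2+o(1))\log(1/\sigma)$, and the claim follows. $\square$
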